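# LocMeZO: Zeroth-Order Fine-Tuning of Quantized Models Reaches Local Minimizers at an Optimal, Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a quantized language model is piecewise constant in its latent weights, so zeroth-order (ZO) fine-tuning is analyzed through a Gaussian-smoothed objective. The convergence theorem for TerMeZO bounds the gradient of this objective, up to a residual that grows with the number of trained weights. We strengthen the conclusion from approximate stationarity to approximate *local minimality*: no point in a ball of fixed radius has an appreciably smaller smoothed loss. Our method, LocMeZO, reduces the expected gap to the global minimum over this ball at rate $N^{-1/4}$ in the number $N$ of forward passes. For bounded minibatch losses, the bound is independent of the number of weights, and it needs no convexity, continuity or low-dimensional structure. The same iterates have expected squared gradient norm $O(N^{-1/2})$, with no residual. A lower bound for ternary models shows that both rates are optimal among methods that move the typical weight by at most the perturbation scale. LocMeZO lets this scale decrease by an arbitrarily small constant fraction, and we also give guarantees at an exactly prescribed scale.

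## 1 Introduction

Ternary language models such as BitNet (Ma et al., 2024) are cheap to run, and ZO methods such as MeZO (Malladi et al., 2023) can adapt them using forward passes only. TerMeZO (Sifaou et al., 2026) reduces memory further by training only the $k$ latent weights nearest to a quantization threshold, together with $p$ full-precision parameters.

The main theorem of Sifaou et al. concerns the loss $\tilde F_\epsilon$ smoothed at the perturbation scale $\epsilon$. It states that

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\tilde F_\epsilon(w_t,\theta_t)\|^2\le\frac{2L_{\max}\Delta_0}{c^2T}+O\big(\epsilon^2p^2+\overline N+\sigma_B^2+L_{\max}\overline{\sigma_w^2}\big).\tag{1}
$$

Here $L_{\max}\ge\sqrt{2k}\,L/\epsilon^2$, $L$ is a Lipschitz constant, $\Delta_0$ is the initial optimality gap, $c$ is a mask-alignment constant, and $\sigma_B^2$ is the minibatch variance. The terms $\overline N$ and $\overline{\sigma_w^2}$ grow with the number of threshold crossings.

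Even without its residual, (1) would not show that the iterates are locally optimal. Suppose that three weights lie on their thresholds and that the loss is the product of the signs of their offsets. The smoothed gradient and Hessian both vanish, yet a move of length $\epsilon$ lowers the smoothed loss by a constant. To exclude such points, one must solve a nonconvex problem over a $k$-dimensional ball, with far fewer than $k$ forward passes.

We show that this is possible. The main contributions are as follows.

- We give a search step that competes with the global minimum of the smoothed loss over a ball. It barely moves the typical weight, and uses a number of forward passes that is polynomial in the inverse accuracy and, for bounded minibatch losses, independent of $k$.
- We prove that the resulting method converges to local minimizers at rate $T^{-1/4}$ (Theorem 1). The theorem also bounds the gradient without a residual, and it applies under the assumptions of Sifaou et al.
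- We prove a matching lower bound, and show that the exponential dependence of the cost on the squared radius of the ball is necessary (Theorem 2).

## 2 Background and Related Work

**Stationarity in ZO optimization.** Random perturbations and Gaussian smoothing go back to Spall (1992) and Nesterov and Spokoiny (2017). For smooth stochastic objectives in dimension $k$, Ghadimi and Lan (2013) reach gradient norm $\delta$ with $O(k\delta^{-4})$ evaluations, and Xia and Yuan (2026) prove a matching lower bound. That bound concerns general smooth functions, whereas our objective is the smoothing of a bounded function that we can evaluate. For quantized models, Sifaou et al. (2026) and Shu and Zhu (2026) prove stationarity bounds with residual terms.

**Beyond stationarity.** Jin et al. (2018) and Ren et al. (2023) find second-order stationary points from function values, at a cost polynomial in the dimension. With access to derivatives, Anandkumar and Ge (2016) reach third-order local optima and show that the fourth-order problem is NP-hard. These criteria concern a Taylor polynomial, while ours concerns the objective itself on a ball whose radius does not shrink with the accuracy. We know of no earlier dimension-free polynomial query bound for this criterion. Table 1 summarizes the comparison.

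**Techniques.** Our construction uses several known ideas.

- Bubeck et al. (2019) and Carmon et al. (2023) reweight Gaussian samples to simulate queries throughout a ball, for convex objectives.
- Wang et al. (2016) search in a random subspace, assuming low intrinsic dimension.
- Trading the variance of a Gaussian for a random displacement of its mean is the mechanism of stochastic localization (Eldan, 2013). Decreasing scales also appear in Gaussian homotopy methods (Iwakiri et al., 2022).
- Richardson extrapolation and the median of means are classical; see Lugosi and Mendelson (2019) for the latter.

The main new ingredient is Lemma 3. It shows that, for every bounded loss, reweighting in a random $M$-dimensional subspace predicts the full-dimensional smoothed loss with uniform error $O(1/M)$.

**Table 1.** Guarantees for nonconvex ZO optimization. The assumptions differ between rows.

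| Work | Criterion | Dimension dependence |
|---|---|---|
| Ghadimi and Lan (2013) | Gradient | Linear |
| Jin et al. (2018); Ren et al. (2023) | Gradient and Hessian | Polynomial |
| Sifaou et al. (2026) | Gradient, with residual | Polynomial |
| LocMeZO | Minimum over a ball, and gradient | None in $k$ for bounded minibatch losses |

## 3 LocMeZO

**Quantized objective.** Let $w\in\mathbb R^k$ collect the latent weights in a fixed mask, which may be the initial TerMeZO mask or the set of all weights. Let $\theta\in\mathbb R^p$ collect the full-precision parameters. We write $f(w,\theta;\mathcal B)$ for the loss of the *quantized* model on a minibatch $\mathcal B$, and set

$$
\tilde F(w,\theta)=\mathbb E_{\mathcal B}f(w,\theta;\mathcal B),\qquad \tilde F_\epsilon(w,\theta)=\mathbb E_z\tilde F(w+\epsilon z,\theta).
$$

Throughout, $z$ and $z'$ are independent standard Gaussian vectors in $\mathbb R^k$. The quantizer may be any measurable map.

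**Probes and moves.** The state of the algorithm is a triple $(w,\theta,\epsilon)$. A *probe* at $x\in\mathbb R^k$ draws a fresh pair $(\mathcal B,z')$ and returns

$$
D(x)=f(w+\epsilon x,\theta;\mathcal B)-f(w+\epsilon z',\theta;\mathcal B).
$$

A *move* of size $a\in(-1,1)$ along $x$ is the update

$$
(w,\epsilon)\leftarrow\big(w+\epsilon ax,\ \epsilon\sqrt{1-a^2}\big).\tag{2}
$$

The reduction of $\epsilon$ compensates for the noise that $x$ adds to the weights.

**Search step.** Draw a standard Gaussian matrix $Z\in\mathbb R^{k\times M}$, and put $X(s)=Zs/\sqrt M$ for $s\in\{\pm1\}^M$. For a target radius $R$, set $a_*=2R/\sqrt M$. The candidate moves are

$$
\mathcal C=\big\{(a,s):\ a\in\{0,a_*/M,2a_*/M,\dots,a_*\},\ s\in\{\pm1\}^M\big\}.
$$

One *sample* consists of a uniform $\xi\in\{\pm1\}^M$, a fresh $z$, and the two probes

$$
D_1=D(X(\xi)),\qquad D_2=D\big((X(\xi)+z)/\sqrt2\big).
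$$

It gives a score to every candidate at once:

$$
Y(a,s)=2D_2\,\omega_{\sqrt2a}(s,\xi)-D_1\,\omega_a(s,\xi),\qquad \omega_b(s,\xi)=\prod_{l=1}^M(1+bs_l\xi_l).\tag{3}
$$

We draw $24M+1$ groups of $n$ samples and select the candidate $(a,s)$ with the smallest median of group-average scores. We then move by $a$ along $X(s)$. Combining the two probes in (3) cancels a bias of order $M^{-1/2}$, which is what makes the final rate optimal.

**LocMeZO.** Each iteration performs a search step with a small probability. Otherwise it performs a two-point gradient step on either $w$ or $\theta$. Appendix A gives the pseudo-code and parameters.

## 4 Convergence Analysis

We measure local optimality by

$$
\operatorname{Gap}_R(w,\theta,\epsilon)=\tilde F_\epsilon(w,\theta)-\min_{\|v\|\le R}\tilde F_\epsilon(w+\epsilon v,\theta).
$$

We use three assumptions, stated formally in Appendix B.1: (1) the population loss is bounded by $B$; (2) the squared fluctuations of the minibatch loss under a perturbation are of size at most $V$; (3) the loss is $L$-smooth in $\theta$, with gradient variance at most $\sigma_B^2$. Put $\sigma^2=\sigma_B^2+4LB$, and take $L=\sigma=0$ if $p=0$. The symbols $C$ and $c_0$ denote positive universal constants that may change between occurrences.

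**Theorem 1.** *Let Assumptions 1–3 hold. Fix $R>0$, $\beta\in(0,1/4]$, and an integer $T$ such that*

$$
\lambda:=\Big(\frac{V}{\beta B^2T}\Big)^{1/4}\le\frac12 .
$$

*Started from $(w_0,\theta_0,\epsilon)$, LocMeZO performs $T$ iterations with at most $N=Ce^{42R^2}T$ forward passes. Its scales satisfy $\sqrt{1-\beta}\,\epsilon\le\epsilon_t\le\epsilon$, and*

$$
\frac1T\sum_{t<T}\mathbb E\operatorname{Gap}_R(w_t,\theta_t,\epsilon_t)\le CB\lambda,\tag{4}
$$

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\tilde F_{\epsilon_t}(w_t,\theta_t)\|^2\le C\Big(\frac{B^2}{\epsilon^2}+LB\Big)\lambda^2+C\sigma\sqrt{\frac{pLB}{T}},\tag{5}
$$

$$
\mathbb E\max_{t\le T}\|w_t-w_0\|\le\sqrt\beta\,\epsilon\,\big(\sqrt k+\sqrt N\big).\tag{6}
$$

The change of scale can be removed.

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) If $f$ is invariant under positive rescaling of $w$, then (4) and (5) hold at the points $((\epsilon/\epsilon_t)w_t,\theta_t)$ with scale exactly $\epsilon$.*

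*(b) For any quantizer and $T\ge64V/B^2$, run LocMeZO with $\beta=(V/(B^2T))^{1/3}$ and initial scale $\epsilon/\sqrt{1-\beta}$. Then (4) and (5) hold at the points $(w_t+(\epsilon_t^2-\epsilon^2)^{1/2}z,\theta_t)$ with scale exactly $\epsilon$. Here $\lambda=(V/(B^2T))^{1/6}$, and the right side of (4) gains a factor $e^{R^2}$.*

Part (a) covers the BitNet quantizer with the full mask when its numerical stabilizer is set to zero, since each threshold is then half the mean absolute weight of its layer.

The displacement bound (6) is needed for the result to be informative. Moving every latent weight deep into its quantization cell flattens the smoothed loss without changing the model. By (6), LocMeZO does not succeed in this way: for $k\ge N$, its expected root-mean-square displacement per weight is at most $2\sqrt\beta\,\epsilon$.

Accordingly, call a randomized adaptive algorithm *local* if, on every instance, its output satisfies $\hat\epsilon\in[\epsilon/2,\epsilon]$ and $\mathbb E\|\hat w-w_0\|\le\epsilon\sqrt k$. Its queries are unrestricted, and it may reuse minibatches.

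**Theorem 2.** *Let $p=0$, use the ternary quantizer with fixed thresholds $\pm\tau$, and let $w_0=\tau\mathbf 1$. Consider instances with minibatch losses in $[-B,B]$, and any local algorithm using at most $N\ge1$ forward passes.*

*(a) On some instance,*

$$
\mathbb E\operatorname{Gap}_R(\hat w,\hat\epsilon)\ge c_0\min\{R,1\}BN^{-1/4}\qquad\text{and}\qquad \mathbb E\|\nabla\tilde F_{\hat\epsilon}(\hat w)\|^2\ge c_0B^2\epsilon^{-2}N^{-1/2}.
$$

*(b) If $\min\{R,\sqrt k\}\ge C\sqrt{\log(2N)}$, then $\mathbb E\operatorname{Gap}_R(\hat w,\hat\epsilon)\ge c_0B$ on some instance.*

We make the following remarks.

- **Optimality.** If minibatch losses are bounded by $B$, then $V=B^2$. With $\beta=1/4$ and $k\ge N$, returning a uniformly random iterate of LocMeZO is a local algorithm. For each fixed $R$, the high-dimensional query complexity of reaching expected gap $\delta$ with a local algorithm is therefore $\Theta((B/\delta)^4)$, with no logarithmic factor. This is also the order required to reach $\epsilon\|\nabla_w\tilde F_{\hat\epsilon}\|\le\delta$ in root mean square.
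- **Comparison with (1).** Under the assumptions of Sifaou et al., with fixed thresholds as in their proof, one may take $V=\max\{B^2,4L^2\sqrt k\}$ (Lemma 1). With the full mask, Corollary 1(b) then bounds the same gradient measure as (1) by a quantity tending to zero, without mask alignment, and adds local minimality. With a smaller mask, our statements concern the trained weights.
- **Joint local minimality.** For bounded minibatch losses, one may include $\theta$ in $w$. Then (4) gives local minimality of the jointly smoothed loss in all trained parameters, with no dependence on $p$ and no smoothness assumption.

## 5 Memory-Footprint and Computation Analysis

As in MeZO, all random vectors can be regenerated from seeds, so $Z$ is never stored. Beyond the model and its $k$ latent weights, a search step keeps $O(nM)$ scalars and seeds. This number depends on $k$ only through $V$.

Selecting a candidate requires no forward passes, but it enumerates $2^M(M+1)$ possibilities. For fixed $R$ and $\beta$, we have $M=O(T^{1/4})$. Theorem 1 is thus a bound on forward passes, and does not give polynomial running time.

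## 6 Conclusion

**Summary.** ZO fine-tuning can reach approximate local minimizers of a smoothed quantized loss. For bounded minibatch losses, $\Theta(\delta^{-4})$ forward passes are sufficient in every dimension, and necessary for local algorithms.

**Limitations.** The guarantee is for a modified algorithm with a fixed mask, rather than for TerMeZO itself. The constants are large, the candidate search is expensive, and we report no experiments. We do not know whether the rate in Corollary 1(b) is optimal.

**Perspectives.** It would be useful to identify losses for which the candidate search is efficient, and to obtain the rate $N^{-1/4}$ at an exactly prescribed scale for every quantizer.

## Appendix A. LocMeZO Algorithm: Pseudo-code

With $\lambda$ as in Theorem 1 and $\Lambda=2e^{14R^2}$, set

$$
M=\Big\lceil\frac{\Lambda}{\beta\lambda}\Big\rceil,\quad n=\Big\lceil\frac{\Lambda^2V}{B^2\lambda^2}\Big\rceil,\quad q=\frac1{\lambda T},\quad \eta=\frac1{4B\lambda^2T},\quad A=\sqrt\beta\,\lambda .
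$$

For $p\ge1$, also set $\mu=\sqrt{B/(pL\sigma^2T)}$ and $\nu=\sqrt{B/(Lp^3T)}$. Let $\operatorname{clip}_A$ denote projection onto $[-A,A]$.

**Algorithm 1 (LocMeZO).** At each iteration $t=0,\dots,T-1$, choose one of the following steps independently of the past.

1. *Search step, with probability $q$.* Perform the step of Section 3. Its charge is $\beta\lambda/4$.
2. *Latent step, with probability $(1-q)/2$.* Draw $z$, and move along it by $a=-\operatorname{clip}_A(\eta D(z))$. Its charge is $a^2$.
3. *Full-precision step, with probability $(1-q)/2$.* Draw $z$, $\mathcal B$ and a uniform $\zeta\in\{\pm1\}^p$. Set $\theta\leftarrow\theta-\mu\hat g$, where
$$
\hat g=\frac{f(w+\epsilon z,\theta+\nu\zeta;\mathcal B)-f(w+\epsilon z,\theta-\nu\zeta;\mathcal B)}{2\nu}\,\zeta .
$$
Its charge is zero. If $p=0$, this step does nothing.

*Stopping rule.* If a step would take the total charge above $\beta$, omit it and keep the current state for all remaining iterations.

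Since $\Lambda\ge16R^2$ and $T=V/(\beta B^2\lambda^4)\ge\lambda^{-4}$, the parameters satisfy

$$
a_*^2\le\frac{\beta\lambda}4\le\frac18,\qquad q\le\frac18,\qquad \eta^2V=\frac{\beta}{16T},\qquad \frac{\eta V}{A^2}=\frac B4 .\tag{7}
$$

## Appendix B. Proof of Theorem 1

### B.1 Assumptions

All losses are jointly measurable.

**Assumption 1 (Bounded loss).** $|\tilde F(w,\theta)|\le B$ for all $w,\theta$.

**Assumption 2 (Loss fluctuations).** There is $V\ge B^2$ such that, for all $w,\theta$ and all $\epsilon>0$,

$$
\mathbb E_{\mathcal B}\inf_{b\in\mathbb R}\|f(w+\epsilon z,\theta;\mathcal B)-b\|_{L^4(z)}^2\le V .
$$

**Assumption 3 (Smoothness in $\theta$).** The gradient $\nabla_\theta f$ is $L(\mathcal B)$-Lipschitz in $\theta$, with $\mathbb EL(\mathcal B)^2\le L^2$. It has mean $\nabla_\theta\tilde F$ and variance at most $\sigma_B^2$.

An $L$-smooth function with values in $[-B,B]$ has squared gradient norm at most $4LB$. Hence $\|\nabla_\theta\tilde F\|^2\le4LB$ and $\mathbb E\|\nabla_\theta f\|^2\le\sigma^2$.

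**Lemma 1.** *Assumption 2 holds with $V=B^2$ if $|f|\le B$. It holds with $V=\max\{B^2,4L^2\sqrt k\}$ if the ternary thresholds are fixed and the minibatch loss is $L(\mathcal B)$-Lipschitz in the ternary weights.*

*Proof.* For the first claim, take $b=0$.

For the second, fix $\mathcal B$ and regard $f$ as a function of the quantized vector $x\in\{-1,0,1\}^k$, whose coordinates are independent. Let $b$ be a median of $f$, and let $d(x)$ be the Hamming distance from $x$ to $\{f\le b\}$. The Efron–Stein inequality for bounded differences gives $\operatorname{Var}d\le k/4$ (Boucheron et al., 2013). Since $\mathbb P(d=0)\ge1/2$, Cauchy–Schwarz gives $(\mathbb Ed)^2\le\mathbb Ed^2/2$, so $\mathbb Ed^2\le k/2$.

Now $(f-b)_+\le2L(\mathcal B)\sqrt d$, and therefore $\mathbb E(f-b)_+^4\le8L(\mathcal B)^4k$. The negative part obeys the same bound. Thus $\|f-b\|_4^2\le4L(\mathcal B)^2\sqrt k$, and averaging over $\mathcal B$ finishes the proof. $\square$

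### B.2 Proof of Theorem 1

**Notation.** In Lemmas 2–5, the current state $(w,\theta,\epsilon)$ is fixed. Let $g(x)=\tilde F(w+\epsilon x,\theta)$, let $g=\sum_{j\ge0}g_j$ be its decomposition by Hermite degree, and put $W_j=\mathbb Eg_j(z)^2$. Then

$$
g_0=\tilde F_\epsilon(w,\theta),\qquad W_1=\epsilon^2\|\nabla_w\tilde F_\epsilon(w,\theta)\|^2,\qquad \sum_jW_j\le B^2 .
$$

We use two standard facts; see O'Donnell (2014, Chapter 11) for background. First, Mehler's formula gives, for every $x$ and $|a|<1$,

$$
U_ag(x):=\mathbb E_zg\big(ax+\sqrt{1-a^2}\,z\big)=\sum_ja^jg_j(x).\tag{8}
$$

The left side is exactly the smoothed loss after the move (2). Second, if $x,x'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then

$$
\mathbb E[g_i(x)g_j(x')]=\mathbf 1\{i=j\}\,\rho^jW_j .\tag{9}
$$

A probe has mean $\mathbb ED(x)=g(x)-g_0$. Put $\psi(x)=\mathbb ED(x)^2$. By Minkowski's inequality and Assumption 2,

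$$
\|\psi(z)\|_{L^2}\le\mathbb E_{\mathcal B}\|D(z)\|_{L^4(z,z')}^2\le4V .\tag{10}
$$

Finally, define the true and the predicted loss of a candidate by

$$
\Gamma(a,s)=U_ag(X(s)),\qquad \widehat\Gamma(a,s)=g_0+\mathbb E[Y(a,s)\mid Z].
$$

We first show that some candidate is nearly as good as any point of the ball.

**Lemma 2.** $\displaystyle\mathbb E\min_{\mathcal C}\Gamma\le\min_{\|v\|\le R}\mathbb Eg(v+z)+C(1+R^2)B/M$.

*Proof.* Write a minimizer as $v=ru$, with $\|u\|=1$ and $0\le r\le R$. Let $y=Z^\top u$ and $s=\operatorname{sign}(y)$, and put

$$
\chi=\langle u,X(s)\rangle=\|y\|_1/\sqrt M .
$$

This variable has mean $\sqrt{2M/\pi}$ and variance at most one. By Chebyshev's inequality, $\mathbb P(\chi<\sqrt M/2)\le12/M$. Outside this event we have $r/\chi\le a_*$, so some grid value $a$, determined by $y$, satisfies $|a\chi-r|\le\chi a_*/M$.

The matrix $(I-uu^\top)Z$ is independent of $y$. Given $y$, the vector $aX(s)+\sqrt{1-a^2}\,z$ is therefore standard Gaussian on $u^\perp$, and has an independent $\mathcal N(a\chi,1-a^2)$ component along $u$. Its total variation distance from $v+z$ is that between $\mathcal N(a\chi,1-a^2)$ and $\mathcal N(r,1)$, which is at most $|a\chi-r|+a^2$. Since $|g|\le B$ and $\mathbb E\chi\le\sqrt M$,

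$$
\mathbb E\min_{\mathcal C}\Gamma\le\mathbb Eg(v+z)+\frac{2B}M\,(12+2R+4R^2).\qquad\square
$$

Next, the prediction is accurate for all candidates simultaneously.

**Lemma 3.** $\displaystyle\mathbb E\max_{\mathcal C}|\widehat\Gamma-\Gamma|\le Ce^{4R^2}B/M$.

*Proof.* For $S\subseteq[M]$, write $\xi^S=\prod_{l\in S}\xi_l$. Let $\bar\xi=M^{-1}\sum_l\xi_l$, and define

$$
c_{S,j}=\mathbb E_\xi\big[\xi^Sg_j(X(\xi))\big],\qquad p_j(S)=\mathbb E_\xi\big[\xi^S\bar\xi^{\,j}\big].
$$

For fixed $\xi,\xi'$, the vectors $X(\xi)$ and $X(\xi')$ have cross-covariance $M^{-1}\langle\xi,\xi'\rangle I$. Hence (9) gives

$$
\mathbb E_Z[c_{S,i}\,c_{S,j}]=\mathbf 1\{i=j\}\,W_j\,p_j(S).\tag{11}
$$

Expanding $\bar\xi^{\,j}$ shows that $p_j(S)\ge0$, that $\sum_Sp_j(S)=1$, and that $p_j(S)=0$ unless $j=|S|+2m$ for an integer $m\ge0$. In particular, $c_{S,j}=0$ almost surely for all other $j$, and $\mathbb E\sum_{S,j}c_{S,j}^2\le B^2$.

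We need one further estimate. Recall that $|\bar\xi|\le1$ and $\mathbb E\bar\xi^{\,2m}\le2^mm!/M^m$. For $j\ge i+4$, Cauchy–Schwarz and Parseval's identity give

$$
\sum_{|S|=i}p_j(S)\le\binom Mi^{1/2}\big(\mathbb E\bar\xi^{\,2j}\big)^{1/2}
\le\Big(\frac{M^i}{i!}\cdot\frac{2^{i+4}(i+4)!}{M^{i+4}}\Big)^{1/2}
\le\frac{2^{i/2+2}(i+4)^2}{M^2}.\tag{12}
$$

*Expansions.* We have $\omega_b(s,\xi)=\sum_Sb^{|S|}s^S\xi^S$. Given $Z$ and $\xi$, the means of $D_1$ and $D_2$ are $g(X(\xi))-g_0$ and $U_{1/\sqrt2}\,g(X(\xi))-g_0$. Substituting in (3) and using (8), we obtain almost surely

$$
\widehat\Gamma(a,s)=\sum_Sa^{|S|}s^S\sum_{m\ge0}(2^{1-m}-1)\,c_{S,|S|+2m},
$$

$$
\Gamma(a,s)=\sum_Sa^{|S|}s^S\sum_{m\ge0}a^{2m}\,c_{S,|S|+2m}.
$$

The inner sums converge in $L^2(Z)$ by (11). Both expansions have the same $m=0$ part, which we call $h(a,s)$. The $m=1$ part of $\widehat\Gamma$ vanishes.

*Bound on $\widehat\Gamma-h$.* Put $d_S=\sum_{m\ge2}(2^{1-m}-1)c_{S,|S|+2m}$, which does not depend on the candidate. By (11) and (12),

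$$
\sum_{|S|=i}\mathbb Ed_S^2\le\sum_{j\ge i+4}W_j\sum_{|S|=i}p_j(S)\le\frac{2^{i/2+2}(i+4)^2B^2}{M^2}.
$$

For every candidate, Cauchy–Schwarz gives

$$
|\widehat\Gamma-h|^2\le\Big(\sum_S(2a_*^2)^{|S|}\Big)\sum_S2^{-|S|}d_S^2=(1+2a_*^2)^M\sum_S2^{-|S|}d_S^2 .
$$

Since $Ma_*^2=4R^2$ and $\sum_i2^{-i/2}(i+4)^2<\infty$, it follows that $\mathbb E\max_{\mathcal C}|\widehat\Gamma-h|^2\le Ce^{8R^2}B^2/M^2$.

*Bound on $\Gamma-h$.* Cauchy–Schwarz over the pairs $(S,m)$ with $m\ge1$ gives

$$
|\Gamma-h|^2\le(1+a_*^2)^M\frac{a_*^4}{1-a_*^4}\sum_{S,j}c_{S,j}^2 .
$$

Thus $\mathbb E\max_{\mathcal C}|\Gamma-h|^2\le32R^4e^{4R^2}B^2/M^2\le Ce^{8R^2}B^2/M^2$. The triangle inequality and Jensen's inequality complete the proof. $\square$

**Lemma 4.** *A search step changes the smoothed loss in expectation by at most $-\operatorname{Gap}_R(w,\theta,\epsilon)+CB\lambda$.*

*Proof.* For $|b|\le\sqrt2a_*$, we have $\mathbb E_\xi\omega_b^4=(1+6b^2+b^4)^M\le e^{56R^2}$. By Cauchy–Schwarz over $\xi$, every candidate satisfies $\mathbb E[Y^2\mid Z]\le e^{28R^2}V_Z$, where

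$$
V_Z=8\big\|\mathbb E_z\psi\big((X(\xi)+z)/\sqrt2\big)\big\|_{L^2(\xi)}+2\big\|\psi(X(\xi))\big\|_{L^2(\xi)} .
$$

Both arguments of $\psi$ are unconditionally standard Gaussian. Hence (10) and Jensen's inequality give $\mathbb EV_Z\le40V$.

Condition on $Z$, so that the samples are independent. Put $\delta_Z=\Lambda\sqrt{V_Z/n}$. By Chebyshev's inequality, a group average differs from $\widehat\Gamma-g_0$ by more than $\delta_Z$ with probability at most $1/4$. By Hoeffding's inequality, the median of $24M+1$ group averages does so with probability at most $e^{-3M}$.

Since $|\mathcal C|\le e^{2M}$, all medians are accurate except with probability $e^{-M}$. When they are, the selected candidate has true loss at most

$$
\min_{\mathcal C}\Gamma+2\max_{\mathcal C}|\widehat\Gamma-\Gamma|+2\delta_Z .
$$

Otherwise its loss is at most $\min_{\mathcal C}\Gamma+2B$. By Lemmas 2 and 3, the expected change is at most

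$$
-\operatorname{Gap}_R+Ce^{4R^2}\frac BM+C\Lambda\sqrt{\frac Vn}+2Be^{-M}.
$$

The choices of $M$ and $n$ make each error term at most $CB\lambda$. $\square$

**Lemma 5.** *(a) A latent step changes the smoothed loss in expectation by at most $-\eta W_1/2+B/T$. Its expected charge is at most $\beta/(4T)$.*

*(b) A full-precision step changes the smoothed loss in expectation by at most $-\mu\|\nabla_\theta\tilde F_\epsilon\|^2/2+3B/T$.*

*Proof.* (a) Write $D=D(z)$. By (8), the change equals

$$
-\eta Dg_1(z)+(a+\eta D)g_1(z)+\sum_{j\ge2}a^jg_j(z).
$$

The first term has mean $-\eta W_1$. For the second, $|a+\eta D|=(|\eta D|-A)_+\le\eta^2D^2/(4A)$. By (10) and (7), its mean is at most

$$
\frac{\eta^2V}{A}\sqrt{W_1}\le\frac\eta2W_1+\frac{\eta^3V^2}{2A^2}=\frac\eta2W_1+\frac{\eta^2VB}8 .
$$

Since $|a|\le\min\{1/2,\eta|D|\}$, the third term is at most $(2/\sqrt3)\,\eta^2D^2\big(\sum_jg_j(z)^2\big)^{1/2}$. By (10), its mean is at most $(8/\sqrt3)\,\eta^2VB$. The expected change is therefore at most $-\eta W_1/2+5\eta^2VB$. Also $\mathbb Ea^2\le4\eta^2V$. Both claims now follow from (7).

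(b) By smoothness, $\hat g=\langle\nabla_\theta f,\zeta\rangle\zeta+\varrho$ with $\|\varrho\|\le L(\mathcal B)\nu p^{3/2}/2$. The first term has mean $\nabla_\theta\tilde F_\epsilon$ and second moment at most $p\sigma^2$. Moreover $\mathbb E\|\varrho\|^2\le LB/(4T)\le\sigma^2$, so $\mathbb E\|\hat g\|^2\le4p\sigma^2$. Since $\tilde F_\epsilon$ is $L$-smooth in $\theta$, the expected change is at most

$$
-\frac\mu2\|\nabla_\theta\tilde F_\epsilon\|^2+\frac\mu2\mathbb E\|\varrho\|^2+2L\mu^2p\sigma^2 .
$$

The last term equals $2B/T$. The middle term is at most $B/T$, because $\mu\le1/(2L)$. $\square$

We now combine the lemmas to prove Theorem 1.

*Descent.* First run the algorithm without its stopping rule. Let $\operatorname{Gap}_t$ and $W_{1,t}$ denote the values at iteration $t$. Average Lemmas 4 and 5 over the type of step, using $q\lambda=1/T$ and $(1-q)/2\ge1/3$, and sum over $t$. The smoothed loss lies in $[-B,B]$ at every scale, so

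$$
\sum_{t<T}\mathbb E\Big[q\operatorname{Gap}_t+\frac\eta6W_{1,t}+\frac\mu6\|\nabla_\theta\tilde F_{\epsilon_t}(w_t,\theta_t)\|^2\Big]\le CB .
$$

The last term is absent if $p=0$. All terms are nonnegative. The expected time averages of $\operatorname{Gap}_t$, $W_{1,t}$ and $\|\nabla_\theta\tilde F_{\epsilon_t}\|^2$ are therefore at most

$$
CB\lambda,\qquad CB^2\lambda^2,\qquad C\sigma\sqrt{pLB/T},\tag{13}
$$

respectively.

*Stopping rule.* Let $\alpha_t$ be the charge at iteration $t$, divided by $\beta\lambda$. Then $0\le\alpha_t\le1$. By Lemma 5(a), its conditional mean is at most $1/(8\lambda T)+q/4=3/(8\lambda T)$. Since $e^\alpha\le1+2\alpha$ on $[0,1]$,

$$
\mathbb P\Big(\sum_{t<T}\alpha_t>\frac1\lambda\Big)\le e^{-1/\lambda}e^{3/(4\lambda)}\le32\lambda^2 .
$$

Outside this event, the stopping rule has no effect. The three quantities bounded in (13) never exceed $2B$, $B^2$ and $4LB$, so the rule adds at most $32\lambda^2$ times these values.

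With the rule in force, the executed moves satisfy $\sum_ta_t^2\le\beta$ by (7). Hence $\epsilon_t^2=\epsilon^2\prod_{i<t}(1-a_i^2)\ge(1-\beta)\epsilon^2$. This proves the claim on the scales, as well as (4) and (5).

*Forward passes.* At most $4/\lambda$ search steps are executed. The number of forward passes is at most

$$
2T+\frac4\lambda\cdot4n(24M+1)\le C\Lambda^3\frac{V}{\beta B^2\lambda^4}=C\Lambda^3T .
$$

*Displacement.* Draw in advance the $T$ possible latent directions and the $\lfloor4/\lambda\rfloor$ possible matrices $Z$. Together they form a standard Gaussian matrix $\mathbf Z$ with $k$ rows and at most $N$ columns. Every displacement has the form $w_t-w_0=\epsilon\mathbf Z\mathbf a$ with $\|\mathbf a\|^2\le\sum_ia_i^2\le\beta$. The bound $\mathbb E\|\mathbf Z\|_{\rm op}\le\sqrt k+\sqrt N$ (Davidson and Szarek, 2001) gives (6). $\square$

## Appendix C. Proof of Corollary 1

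(a) Put $w'=(\epsilon/\epsilon_t)w_t$. Scale invariance gives $\tilde F_\epsilon(w'+\epsilon v,\theta)=\tilde F_{\epsilon_t}(w_t+\epsilon_tv,\theta)$ for all $v,\theta$. The gap and the $\theta$-gradient are unchanged, and the $w$-gradient is multiplied by $\epsilon_t/\epsilon\le1$.

(b) Here $\lambda^2=\beta\le1/4$, so Theorem 1 applies and gives $\epsilon_t\ge\epsilon$. Condition on the state at iteration $t$, define $g$ and $W_j$ there, and suppress $\theta_t$. Put $b=1-\epsilon^2/\epsilon_t^2\le\beta$ and $w'=w_t+\epsilon_t\sqrt b\,z$, and let

$$
\kappa(z,z')=g\big(\sqrt b\,z+\sqrt{1-b}\,z'\big)=\tilde F(w'+\epsilon z').
$$

The part of $\kappa$ of degree $i$ in $z$ and degree $j$ in $z'$ has squared norm $W_{i+j}\binom{i+j}jb^i(1-b)^j$. To see this, apply (9) with $\rho=b\rho_1+(1-b)\rho_2$ and compare coefficients of $\rho_1^i\rho_2^j$.

Let $\kappa_j$ be the part of $\kappa-\mathbb E_z\kappa$ of degree $j$ in $z'$. Summing over $i\ge1$ gives

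$$
\mathbb E\kappa_j^2\le B^2\,\frac{1-(1-b)^{j+1}}{1-b}\le2(j+1)\beta B^2 .\tag{14}
$$

A Gaussian change of measure gives

$$
\tilde F_\epsilon(w'+\epsilon v)=\mathbb E_{z'}\big[\kappa(z,z')\,e^{\langle v,z'\rangle-\|v\|^2/2}\big].
$$

Its mean over $z$ is $\tilde F_{\epsilon_t}(w_t+\epsilon v)$. The degree-$j$ part of the exponential has norm $\|v\|^j/\sqrt{j!}$, so

$$
\mathbb E_z\max_{\|v\|\le R}\big|\tilde F_\epsilon(w'+\epsilon v)-\tilde F_{\epsilon_t}(w_t+\epsilon v)\big|
\le\sum_j\frac{R^j}{\sqrt{j!}}\sqrt{2(j+1)\beta}\,B\le Ce^{R^2}B\lambda .
$$

Since $\epsilon\le\epsilon_t$, the expected gap increases by at most twice this quantity.

The gradient $\nabla\tilde F_\epsilon(w')$ has mean $\nabla\tilde F_{\epsilon_t}(w_t)$. By (14), the variance of its $w$-block is $\mathbb E\kappa_1^2/\epsilon^2\le4\beta B^2/\epsilon^2$. Applying (8) with $a=\sqrt b$ to each coordinate of $\nabla_\theta\tilde F$ bounds the variance of its $\theta$-block by $4LB\beta$. Since $\beta=\lambda^2$, both terms are absorbed in (5). $\square$

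## Appendix D. Proof of Theorem 2

The proof plants a random sign vector. In part (a), we control its correlation with the output through mutual information, as in Russo and Zou (2016).

Let $x_i=1$ if the $i$-th ternary weight equals $1$, and let $x_i=-1$ otherwise. Draw $s\in\{\pm1\}^k$ uniformly, and put $\ell(x)=\langle s,x\rangle/\sqrt k$. In each part we find an event of constant probability on which the output is bad. Some fixed $s$ then gives the required instance.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $u=(\hat w-w_0)/\hat\epsilon$. Locality and Markov's inequality show that the event $\mathcal E=\{\|u\|\le4\sqrt k\}$ has probability at least $1/2$. On $\mathcal E$, at least half of the coordinates satisfy $|u_i|\le6$.

Let $\mathbb E_r$ denote expectation over $x$ when the point $\hat w+\hat\epsilon rs/\sqrt k$ is perturbed at scale $\hat\epsilon$. The coordinates $x_i$ are then independent, and $x_i=s_i$ with probability $\Phi(s_iu_i+r/\sqrt k)$. Thus $\ell$ has variance at most one. On $\mathcal E$, for $|r|\le\sqrt k$,

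$$
\frac{d}{dr}\mathbb E_r\ell=\frac2k\sum_i\phi\Big(s_iu_i+\frac r{\sqrt k}\Big)\in[\phi(7),1].\tag{15}
$$

**Proof of (a).** Put $H=12N^{1/4}$ and $\gamma=B/(2H)$, and let $\tilde F=\gamma\operatorname{clip}_H(\ell)$. A minibatch assigns independently to every $x$ a value in $\{\pm B\}$ with mean $\tilde F(x)$. Repeating a query on the same minibatch gives no information, and every other query returns a fresh observation.

Two laws on $\{\pm B\}$ with means $m,m'\in[-B/2,B/2]$ have Kullback–Leibler divergence at most $4(m-m')^2/(3B^2)$, by the $\chi^2$ bound. Changing one sign $s_i$ changes every mean by at most $2\gamma/\sqrt k$. Let $\mathcal T$ be the transcript, including the algorithm's randomness. Independence of the signs and the chain rule give

$$
I(s;\mathcal T)\le\sum_iI(s_i;\mathcal T\mid s_{-i})\le\frac{6N\gamma^2}{B^2}=\frac{3N}{2H^2}.
$$

Put $\bar\ell=\mathbb E_0\ell=k^{-1/2}\sum_is_i(2\Phi(u_i)-1)$. If $s$ were independent of $\mathcal T$, then $\bar\ell$ would be sub-Gaussian with variance proxy one, and so $\mathbb Ee^{\bar\ell^2/4}\le\sqrt2$. The Donsker–Varadhan inequality therefore gives $\mathbb E\bar\ell^2\le6N/H^2+2$. Consequently,

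$$
\mathbb P(|\bar\ell|>H/4)\le\frac{96N}{H^4}+\frac{32}{H^2}<\frac14 .
$$

With probability at least $1/4$, both $\mathcal E$ and $|\bar\ell|\le H/4$ hold. Work on this event, and let $|r|\le1$. By (15), $|\mathbb E_r\ell|\le H/4+1$, so Chebyshev's inequality gives $\mathbb P_r(|\ell|\le H-2)\ge1/2$.

Changing $x_i$ from $-s_i$ to $s_i$ never decreases $\tilde F$. It increases $\tilde F$ by $2\gamma/\sqrt k$ whenever $|\ell|\le H-2$. Hence

$$
\frac d{dr}\mathbb E_r\tilde F\ge\sum_i\frac{\phi(s_iu_i+r/\sqrt k)}{\sqrt k}\cdot\frac\gamma{\sqrt k}\ge\frac{\gamma\phi(7)}2 .
$$

At $r=0$, this gives $\hat\epsilon\|\nabla\tilde F_{\hat\epsilon}(\hat w)\|\ge\gamma\phi(7)/2$. Integrating over $[-\min\{R,1\},0]$ gives $\operatorname{Gap}_R\ge\min\{R,1\}\gamma\phi(7)/2$. This proves (a).

**Proof of (b).** Put $H=\sqrt{2\log(32N)}$, and use the noiseless loss $\tilde F=-B\,\mathbf 1\{|\ell|\ge H\}$. For every fixed $x$, Hoeffding's inequality gives $\mathbb P_s(|\ell(x)|\ge H)\le1/(16N)$.

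Run the algorithm with all answers replaced by zero. This run is independent of $s$, and it agrees with the true run except with probability $1/16$. By Markov's inequality, its output has true smoothed loss at most $-B/4$ with probability at most $1/4$. Thus, with probability at least $3/16$, the true output satisfies both $\mathcal E$ and $\tilde F_{\hat\epsilon}(\hat w)>-B/4$.

On this event, take $|r|=(H+2)/\phi(7)$, with the sign of $\mathbb E_0\ell$ (either sign if it is zero). The hypothesis, with $C$ large enough, ensures that $|r|\le\min\{R,\sqrt k\}$. By (15), $|\mathbb E_r\ell|\ge H+2$, and Chebyshev's inequality gives $\mathbb E_r\tilde F\le-3B/4$. The gap is therefore at least $B/2$, which proves (b). $\square$
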